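# The cost of deciding by criteria alone in multialternative detection tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Multialternative detection tasks are used to separate perceptual sensitivity from choice bias. In the m-ADC model of these tasks, the subject subtracts a criterion from the evidence at each location and responds where the remainder is largest, provided it is positive. This rule is optimal when all locations are equally sensitive. Attention experiments, however, are designed to make sensitivities unequal. How much can the rule then lose?

Here we determine the worst-case loss exactly, over all numbers of locations, prior probabilities and sensitivities. Measured in sensitivity, the loss is a factor of $\sqrt2$, and no model in which catch trials determine the decision rule can guarantee a smaller factor. Measured in errors, the loss is given by an explicit curve. The largest deficit in accuracy is about 26.8 percentage points. When the ideal observer has a small error rate $\varepsilon$, the best criteria have worst-case error rate $\varepsilon^{3-2\sqrt2+o(1)}$.

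We also analyze an ideal observer whose sensitivities at cued and uncued locations have ratio $\rho>1$. An m-ADC fit to this observer's hit and false-alarm rates always returns a ratio strictly between $\rho$ and $\rho^2$.

## Author Summary

A subject who watches several locations can favor one of them in two ways: by demanding less evidence there, or by giving its evidence more weight. An ideal observer does both. The standard model of multialternative detection allows only the first. We calculate the most that this restriction can cost. The cost in signal strength is modest, however many locations there are, but the cost in errors can be large. We also show that when a subject does weight the evidence ideally, the standard model exaggerates the difference in sensitivity between attended and unattended locations.

## Introduction

A perceptual report depends on the quality of the sensory evidence and on the rule that turns evidence into a choice. For Yes/No tasks, signal detection theory describes the rule by one number, the criterion. Nothing is lost by this description, because under equal-variance Gaussian noise the best rule is always a cutoff [1].

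Sridharan, Steinmetz, Moore and Knudsen extended the description to tasks in which a stimulus appears at one of $m$ locations, or at none [2]. Their m-ADC model has one criterion per location, and has since been used to study spatial attention [3]. They showed that responses on catch trials determine the criteria uniquely, and that the model's decision surfaces are optimal when the sensitivities are equal. They also noted that unequal sensitivities call for different surfaces.

Consider, then, a subject whose sensitivities are unequal and who can adjust only criteria. With two locations, one decision boundary has the wrong slope. With $m$ locations, as many as $m(m-1)/2$ boundaries have the wrong slope, and only $m$ criteria are available to compensate. It is not evident that the damage stays bounded as $m$ grows. To our knowledge, its worst-case size has not been studied.

Here we find that size, in units of sensitivity and in units of error rate. In both cases the criteria that achieve our bounds are obtained from the catch-trial responses of the ideal observer.

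## Results

### Criterion rules and the ideal observer

We use the structural model of [2]. On a catch trial, the decision variables $\Psi_1,\dots,\Psi_m$ are independent standard normal variables. A stimulus at location $i$ adds $d_i\ge0$ to $\Psi_i$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $z=\Phi^{-1}$.

A *task* consists of the sensitivities $d=(d_1,\dots,d_m)$ and prior probabilities $\pi_0,\dots,\pi_m$, where index 0 denotes catch trials. When contrasts are interleaved, $d_i$ is random, with a law that may depend on $i$. We allow this except in Theorems 3(a) and 4.

A *decision rule* is any measurable, possibly randomized, map from $\Psi$ to a response $Y\in\{0,\dots,m\}$, where 0 is NoGo. Let $F_i$ be the probability of response $i$ on catch trials. Thus $F_0$ is the correct-rejection rate and $F_1,\dots,F_m$ are the false-alarm rates. Let $H_i(u)$ be the hit rate for a stimulus that adds $u$ to $\Psi_i$. The error rate of the rule is
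$$\pi_0(1-F_0)+\sum_{i=1}^m\pi_i\,\mathbb E\,[1-H_i(d_i)].\tag{1}$$

The *ideal observer* minimizes (1), and we denote the minimum by $\mathcal E_{\rm id}$. For fixed positive sensitivities and priors, it selects the largest of $0$ and the scores
$$d_i(\Psi_i-c_i),\qquad c_i=\frac{d_i}{2}+\frac1{d_i}\log\frac{\pi_0}{\pi_i}.\tag{2}$$

A *criterion rule* uses arbitrary criteria but no weights. With $\Psi_0=0$, it is
$$Y=\arg\max_{0\le i\le m}\,(\Psi_i-c_i).\tag{3}$$
For $c_0=0$ and finite $c_1,\dots,c_m$, this is the m-ADC rule. We also allow some, but not all, of $c_0,\dots,c_m$ to be $+\infty$, so that the corresponding responses never occur. These rules are almost everywhere limits of ordinary m-ADC rules. Including them therefore does not change the infimum of (1) over criterion rules, which we denote by $\mathcal E_{\rm cr}$.

#### Acceptance functions

For any rule and $i\ge1$, let $R_i(y)=P(Y=i\mid\Psi_i=y)$ on catch trials. A stimulus at $i$ does not affect the other decision variables, so
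$$H_i(u)=\int R_i(y)\,\varphi(y-u)\,dy,\qquad F_i=H_i(0).\tag{4}$$

Three lemmas are used throughout (Appendices A.1–A.3). The first is a form of the standard inversion of choice probabilities [4, 5], whose uniqueness part is also in [2]. The second is the classical single-crossing principle [6].

> **Lemma 1.** Every probability vector $(F_0,\dots,F_m)$ is the catch-trial response distribution of exactly one criterion rule.
>
> **Lemma 2.** Let $\nu$ be a signed measure against which every translate of $\varphi$ is integrable. Suppose that $\nu\le0$ on $(-\infty,y_0)$, that $\nu\ge0$ on $(y_0,\infty)$, and that $\int\varphi\,d\nu=0$. Then $\int\varphi(y-u)\,d\nu(y)\ge0$ for $u>0$, strictly unless $\nu=0$.
>
> **Lemma 3.** For a criterion rule with $F_i>0$, the function $R_i$ is nondecreasing, and:
>
> (a) If $R_i(y)\ge\Phi(b)$, then $R_i(y+x)\ge\Phi(b+x)$ for all $x\ge0$.
>
> (b) If $F_0\ge q>0$, then $R_i=0$ on $(-\infty,c_i]$, and $R_i(c_i+x)\ge\Phi(x+z(q))$ for $x>0$.

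Applying Lemma 2 to the density $\mathbf 1\{y>-z(F_i)\}-R_i(y)$ gives the Neyman–Pearson bound, valid for every rule:
$$H_i(u)\le\Phi(z(F_i)+u),\qquad u\ge0.\tag{5}$$
If $F_i$ is 0 or 1, both sides equal $F_i$.

Below, stars denote the rates of an arbitrary reference rule. Its *matched criterion rule* is the one with $F_i=F_i^*$ for all $i$.

### The cost in sensitivity

> **Theorem 1.**
>
> (a) For every reference rule, the matched criterion rule satisfies $H_i(\sqrt2\,u)\ge H_i^*(u)$ for all $i\ge1$ and $u\ge0$. Hence, in every task,
> $$\boxed{\ \mathcal E_{\rm cr}(d)\le\mathcal E_{\rm id}(d/\sqrt2)\ }\tag{6}$$
>
> (b) Equality holds in (6) when $\pi_1=\pi_2=\frac12$, $d_1=0$ and $d_2>0$ is fixed.
>
> (c) Let any rule have $F_1=F_2=\frac12$. Suppose that, for some $K>0$, it satisfies $H_i(Ku)\ge H_i^*(u)$ for $i=1,2$, all $u\ge0$, and all reference rules with the same catch-trial rates. Then $K\ge\sqrt2$.

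In the terminology of Tanner and Birdsall [7], the best criterion rule always has efficiency at least $1/2$. Part (c) shows that no other way of assigning one rule to each catch-trial distribution could improve the guarantee in (a).

**Proof.**

(i) Part (a) is trivial if $F_i\in\{0,1\}$. Otherwise put $b=\sqrt2\,z(F_i)$, and note that
$$\int\Phi(y+b)\,\varphi(y-u)\,dy=\Phi\big(z(F_i)+u/\sqrt2\big).$$
In particular, $R_i(y)-\Phi(y+b)$ integrates to zero against $\varphi$.

(ii) By Lemma 3(a), once this difference is nonnegative it remains so. Lemma 2 gives $H_i(u)\ge\Phi(z(F_i)+u/\sqrt2)$. Comparison with (5) for the reference rule proves the first claim. Taking as reference the ideal observer for sensitivities $d/\sqrt2$ proves (6).

(iii) In the task of (b), $\mathcal E_{\rm id}(d)=\Phi(-d_2/2)$. With finite criteria, a hit at location 2 requires $\Psi_2-\Psi_1>c_2-c_1$, and a hit at location 1 requires the reverse. This difference has standard deviation $\sqrt2$, and its mean is $d_2$ or $0$ in the two cases. Hence $\mathcal E_{\rm cr}(d)\ge\Phi(-d_2/(2\sqrt2))$, which proves (b).

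(iv) In (c), the only responses are 1 and 2. With expectations taken on catch trials,
$$H_1'(0)+H_2'(0)=\mathbb E\big[(\Psi_1-\Psi_2)\mathbf 1\{Y=1\}\big]\le\mathbb E(\Psi_1-\Psi_2)_+=\sqrt2\,\varphi(0).$$
The reference rule that chooses between 1 and 2 by the sign of $\Psi_i$ alone has $H_i^*(u)=\Phi(u)$. Thus $KH_i'(0)\ge\varphi(0)$ for both $i$, and summing gives $K\ge\sqrt2$. ∎

### The cost in errors

Theorem 1 does not compare the two error rates in the same task. When $m$ is large, dividing all sensitivities by $\sqrt2$ can take an ideal observer from almost always right to almost always wrong. A separate argument is needed.

For $q\in[0,1]$ put $\ell=-z(q)$. With $G,G'$ independent standard normal variables, define
$$h_q(\delta)=\int_0^\infty\varphi(x-\delta)\,\Phi(x-\ell)\,dx=P\big(\delta+G>\max(0,\ \ell+G')\big).\tag{7}$$
This is the probability that a signal with mean $\delta$ beats both a floor at zero and one noisy competitor that falls below the floor with probability $q$. For $0<q\le\frac12$ and $0<\varepsilon<1$, define
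$$\boxed{\ \lambda(q)=\sup_{\delta\in\mathbb R}\frac{1-q-h_q(\delta)}{\Phi(-\delta)},\qquad g(\varepsilon)=\inf_{0<q\le1/2}\big[q+\lambda(q)\,\varepsilon\big]\ }\tag{8}$$
Letting $\delta\to-\infty$ shows that $\lambda(q)\ge1-q$.

> **Theorem 2.**
>
> (a) Take any reference rule and any $q\in(0,\frac12]$. The criterion rule with false-alarm rates $F_i=(1-q)F_i^*$ satisfies, for all $i\ge1$ and $u\ge0$,
> $$1-H_i(u)\le q+\lambda(q)\,\big(1-H_i^*(u)\big).\tag{9}$$
>
> (b) For every $\varepsilon\in(0,1)$, with the supremum taken over all tasks and all $m$,
> $$\boxed{\ \sup\{\mathcal E_{\rm cr}:\ \mathcal E_{\rm id}\le\varepsilon\}=g(\varepsilon)\ }\tag{10}$$

The rule in (a) copies the reference rule's pattern of false alarms, reduced by a common factor. It needs no further information about priors or sensitivities. We first prove the upper bounds, and then construct tasks that approach them.

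#### I. Criteria that achieve the bound

(i) If $F_i^*=0$, then $H_i^*=0$, and (9) holds because $q+\lambda(q)\ge1$. Otherwise put $t=-z(F_i^*)\in[-\infty,\infty)$. By (5), $1-H_i^*(u)\ge\Phi(t-u)$. It therefore suffices to show that
$$1-H_i(u)\le q+\lambda(q)\,\Phi(t-u).\tag{11}$$
The criterion rule has $F_0=q+(1-q)F_0^*\ge q$, so Lemma 3(b) applies.

(ii) Suppose $c_i\le t$. By (4), Lemma 3(b) and the monotonicity of $h_q$,
$$H_i(u)\ge h_q(u-c_i)\ge h_q(u-t).$$
The definition of $\lambda(q)$, with $\delta=u-t$, gives (11).

(iii) Suppose $c_i>t$. The function $R_i(y)-(1-q)\mathbf 1\{y>t\}$ vanishes for $y\le t$ and is nondecreasing for $y>t$. Its integral against $\varphi$ is $F_i-(1-q)F_i^*=0$. Lemma 2 gives $H_i(u)\ge(1-q)\Phi(u-t)$, that is,
$$1-H_i(u)\le q+(1-q)\,\Phi(t-u).$$
This implies (11) and proves (a).

(iv) Catch trials obey the same bound, since $1-F_0=(1-q)(1-F_0^*)$. Take the ideal observer as reference and average as in (1). We obtain $\mathcal E_{\rm cr}\le q+\lambda(q)\mathcal E_{\rm id}$ for every $q$, which proves "$\le$" in (10).

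#### II. Tasks in which no criteria do better

The construction uses a saddle-point property of (8), proved in Appendix A.4.

> **Lemma 4.** On $(0,\frac12]$, the function $\lambda$ is finite and continuous, and decreases strictly from $+\infty$ to $\lambda(\frac12)=\frac12$. There are continuous functions $\delta(q)\in\mathbb R$ and $w(q)\in(0,1)$ on $(0,\frac12)$ such that $\varepsilon(q)=w\,\Phi(-\delta)$ satisfies
> $$\min_{0\le p\le1}\big[(1-w)p+w\,(1-h_p(\delta))\big]=q+\lambda(q)\,\varepsilon(q)=g(\varepsilon(q)).\tag{12}$$
> Moreover, $\varepsilon(q)\to0$ as $q\to0$, and $\varepsilon(q)\to1$ as $q\to\frac12$.

Given $\varepsilon$, choose $q$ with $\varepsilon(q)=\varepsilon$, and take the corresponding $\delta$ and $w$. Let $N$ be large and put $n=\sqrt{2\log N}$. Location 1 has prior $1-w$ and sensitivity 0. There are $N$ further locations, which we call *peripheral*, each with prior $w/N$ and sensitivity $n+\delta$.

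(i) Consider the rule that selects the largest peripheral variable if it exceeds $n$, and selects location 1 otherwise. It errs only if an unstimulated peripheral variable exceeds $n$, or a stimulated one fails to. Thus
$$\mathcal E_{\rm id}\le N\Phi(-n)+w\,\Phi(-\delta)=\varepsilon+o(1).$$

(ii) Now take arbitrary finite criteria, and fix $\eta\in(0,1)$. Choose $\lceil\eta N\rceil$ peripheral locations with the smallest criteria, and let $\theta$ be the largest criterion among them. On any trial, one of these locations is unstimulated and has $\Psi_j>n-\eta$, except with probability at most
$$\tau_N=\Phi(n-\eta)^{\eta N-1}.$$
Its score $\Psi_j-c_j$ then exceeds $a=n-\eta-\theta$. Since $N\Phi(\eta-n)\to\infty$, we have $\tau_N\to0$.

(iii) Put $p=\Phi(c_1+a)$. Outside the exceptional event, a hit at location 1 requires $\Psi_1-c_1>a$. Its hit rate is therefore at most $1-p+\tau_N$.

(iv) At least $(1-\eta)N$ peripheral locations have $c_j\ge\theta$. When one of them is stimulated, its score minus $a$ is at most $\delta+\eta+G$, where $G$ is its noise. Outside the exceptional event, a hit requires this quantity to exceed both $0$ and $\Psi_1-c_1-a=\Psi_1-z(p)$. By (7), the hit rate is at most $h_p(\delta+\eta)+\tau_N$.

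(v) The function $h_p$ is a mixture of translates of $\Phi$, so its slope is below 1. Combining (iii), (iv) and (12), the error rate is at least
$$(1-w)p+w\,(1-h_p(\delta))-2\eta-\tau_N\ \ge\ g(\varepsilon)-2\eta-\tau_N .$$
The right side does not depend on the criteria. Letting $N\to\infty$ and then $\eta\to0$ gives $\liminf\mathcal E_{\rm cr}\ge g(\varepsilon)$.

(vi) To meet the constraint $\mathcal E_{\rm id}\le\varepsilon$ exactly, apply the construction to $\varepsilon'<\varepsilon$ and let $\varepsilon'\uparrow\varepsilon$. The function $g$ is concave, hence continuous on $(0,1)$. This proves (10). ∎

Both error rates are continuous in the priors and sensitivities. The supremum is therefore unchanged if catch trials must occur and all sensitivities must be positive.

The construction shows where the loss comes from. The ideal observer treats location 1 as a default and ignores its evidence. A criterion rule can make location 1 the default only by lowering its criterion. The noise at that location then overrides signals that were detected elsewhere.

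#### III. Three features of the curve

> **Corollary.**
>
> (a) In every task, $1-\mathcal E_{\rm cr}\ge\frac12(1-\mathcal E_{\rm id})$, and the constant $\frac12$ is best possible.
>
> (b) The supremum of $\mathcal E_{\rm cr}-\mathcal E_{\rm id}$ is the unique root $q_*$ of $\lambda(q)=1$. Numerically, $q_*\approx0.268$.
>
> (c) For $0<\varepsilon<\frac12$,
> $$\tfrac12\,\Phi\big((\sqrt2-1)\,z(2\varepsilon)\big)\le g(\varepsilon)\le\varepsilon+2\,\Phi\big((\sqrt2-1)\,z(\varepsilon)\big).$$
> In particular, $g(\varepsilon)=\varepsilon^{3-2\sqrt2+o(1)}$ as $\varepsilon\to0$.

**Proof.**

(i) The inequality in (a) is the case $q=\frac12$. By (12) and $\lambda(q)\ge1-q$, we have $1-g(\varepsilon(q))\le(1-q)(1-\varepsilon(q))$. The tasks of Section II, with $q\uparrow\frac12$, show that the constant cannot be improved.

(ii) For (b), we have $g(\varepsilon)\le q_*+\varepsilon$ for all $\varepsilon$, with equality at $\varepsilon(q_*)$.

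(iii) For (c), the probabilistic form of (7) gives
$$\Phi\Big(\frac{\ell-\delta}{\sqrt2}\Big)\le1-h_q(\delta)\le\Phi\Big(\frac{\ell-\delta}{\sqrt2}\Big)+\Phi(-\delta).\tag{13}$$
Take $\delta=-z(2\varepsilon)$ in (8). For every $q$,
$$q+\lambda(q)\varepsilon\ge\tfrac12\big[q+1-h_q(\delta)\big]\ge\tfrac12\Big[\Phi(-\ell)+\Phi\Big(\frac{\ell-\delta}{\sqrt2}\Big)\Big].$$
One of the two arguments is at least $-(\sqrt2-1)\delta$, which proves the lower bound.

(iv) For the upper bound, choose $\ell>0$ with $\Phi(-(1+\sqrt2)\ell)=\varepsilon$, so that $q=\Phi(-\ell)\ge\varepsilon$. We bound the quotient in (8) on three ranges.

- For $\delta\le0$, it is at most 2.
- For $\delta\ge(1+\sqrt2)\ell$, it is at most 1, by (13).
- In between, it is at most $1+\Phi((\ell-\delta)/\sqrt2)/\Phi(-\delta)$. This expression increases with $\delta$, because $\varphi/\Phi$ is decreasing and $-\delta\le(\ell-\delta)/\sqrt2$. It is therefore at most $1+q/\varepsilon$.

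Hence $\lambda(q)\le1+q/\varepsilon$ and $g(\varepsilon)\le\varepsilon+2q$. The exponent follows from $\log\Phi(-x)\sim-x^2/2$ and $(\sqrt2-1)^2=3-2\sqrt2$. ∎

For example, there are tasks in which the ideal observer is about 98.6% correct while the best criteria give about 79% (Methods).

### Tasks in which the cost is smaller

The tasks of Section II have many locations, and one location has a large prior. The next result shows that both features matter.

> **Theorem 3.**
>
> (a) With one fixed sensitivity per location, $\mathcal E_{\rm cr}\le\sqrt{\tfrac12m(m+1)\,\mathcal E_{\rm id}}$. The exponent $\frac12$ is best possible for every $m\ge2$.
>
> (b) Let $\bar\pi=\max_{i\ge1}\pi_i>0$ and $Z=-z(\sqrt{\bar\pi})$. If $Z>1$, then
> $$\mathcal E_{\rm cr}-\mathcal E_{\rm id}\le\sqrt{\bar\pi}+(1+\log Z)/Z.$$

In particular, with equally likely locations the deficit tends to zero as $m\to\infty$, uniformly in the sensitivities.

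**Proof.**

(i) Put $L_0=1$ and $L_i=\exp(d_i\Psi_i-d_i^2/2)$, and take expectations on catch trials. Order the values $\pi_iL_i$ as $V_0\ge\dots\ge V_m$, and put $b_{ij}=\mathbb E\min(\pi_iL_i,\pi_jL_j)$. Then $\mathcal E_{\rm id}=\mathbb E\sum_{j\ge1}V_j$ and $\sum_{i<j}b_{ij}=\mathbb E\sum_{j\ge1}jV_j$. Using Chebyshev's sum inequality for the upper bound,
$$\mathcal E_{\rm id}\le\sum_{i<j}b_{ij}\le\tfrac12(m+1)\,\mathcal E_{\rm id}.\tag{14}$$

(ii) Write $\Psi=(\Psi'+\Psi'')/\sqrt2$, with $\Psi',\Psi''$ independent copies of $\Psi$. Then $L_i=L_i'L_i''$, where each factor is a likelihood ratio for sensitivity $d_i/\sqrt2$. Let $b'_{ij}$ be defined from the $L_i'$. Independence gives $b_{ij}\ge b'_{ij}\,\mathbb E\min(L_i'',L_j'')$. Also $b'_{ij}\le(\pi_i+\pi_j)\,\mathbb E\min(L_i'',L_j'')$. Hence $(b'_{ij})^2\le(\pi_i+\pi_j)\,b_{ij}$.

(iii) Since $\sum_{i<j}(\pi_i+\pi_j)=m$, equations (6), (14) and the Cauchy–Schwarz inequality give
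$$\mathcal E_{\rm cr}\le\sum_{i<j}b'_{ij}\le\Big(m\sum_{i<j}b_{ij}\Big)^{1/2}\le\sqrt{\tfrac12m(m+1)\,\mathcal E_{\rm id}}.$$
The task of Theorem 1(b) attains the exponent as $d_2\to\infty$.

(iv) For (b), take the ideal observer as reference and set $F_i=F_i^*/Z$ for $i\ge1$. Then $F_0\ge\max(F_0^*,1-1/Z)$ and $\Phi(-c_i)\ge F_i$. Lemma 3(b) gives
$$H_i(u)\ge(1-1/Z)\,\Phi(u-c_i)\ge\Phi\big(u+z(F_i^*/Z)\big)-1/Z .$$

(v) On $(-\infty,-Z]$ we have $(\log\Phi)'\ge Z$. If $0<F_i^*\le\sqrt{\bar\pi}$, it follows that $z(F_i^*)-z(F_i^*/Z)\le(\log Z)/Z$. By (5), $H_i\ge H_i^*-(1+\log Z)/Z$. Locations with $F_i^*=0$ lose nothing. At most $1/\sqrt{\bar\pi}$ locations remain, and their total prior is at most $\sqrt{\bar\pi}$. ∎

### Effects of fitting the m-ADC model to an ideal observer

The matched criterion rule also arises in data analysis. Following the uniqueness argument of [2], an experimenter can obtain criteria $\hat c_i$ from the false-alarm rates, and then sensitivities $\hat d_i$ from the hit rates by solving $H_i(\hat d_i)=H_i^*(d_i)$. When $0<F_i<1$ the solution is unique, because $H_i$ increases strictly from 0 to 1 on the real line. Theorem 1 shows that $\hat d_i\le\sqrt2\,d_i$, whatever rule the subject uses.

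More can be said when there are two classes of locations, such as cued and uncued. Let the classes contain $m_1,m_2\ge1$ locations, with priors and sensitivities constant within each class. In this subsection, subscripts 1 and 2 refer to classes. Define
$$\kappa(k)=\sqrt{2k^2/(1+k^2)} .$$

> **Theorem 4.** Let all priors be positive, let $d_1>d_2>0$, and put $\rho=d_1/d_2$. If the subject is the ideal observer (2), then $\hat c_1<c_1$, $\hat c_2>c_2$, and
> $$\boxed{\ 1<\frac{\hat d_1}{d_1}<\kappa(\rho),\qquad\kappa(1/\rho)<\frac{\hat d_2}{d_2}<1,\qquad\rho<\frac{\hat d_1}{\hat d_2}<\rho^2\ }\tag{15}$$
> The bounds $\kappa(\rho)$, $\kappa(1/\rho)$ and $\rho^2$ are best possible.

The idea is to turn the decision boundary continuously while holding the catch-trial rates fixed. For $k>0$, consider the rule that selects the largest of $0$, the scores $k(\Psi_i-c_1)$ in class 1, and the scores $\Psi_i-c_2$ in class 2. Appendix A.5 proves the following.

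> **Lemma 5.** Fix positive catch-trial probabilities that are constant within classes. For each $k>0$, a unique pair $c_1(k),c_2(k)$ produces them. Let $H(u;k)$ be the resulting hit rate in class 1. For every $u>0$:
>
> (a) $c_1(k)$ and $H(u;k)$ increase strictly with $k$, and $c_2(k)$ decreases strictly.
>
> (b) $H(u/\kappa(k);k)$ decreases strictly with $k$.

**Proof of Theorem 4.**

(i) The ideal observer has $k=\rho$, and its matched criterion rule has $k=1$. Lemma 5(a) gives the statements about criteria.

(ii) Since $\kappa(1)=1$, parts (a) and (b) give
$$H(d_1;1)<H(d_1;\rho)<H(\kappa(\rho)d_1;1).$$
The middle term equals $H(\hat d_1;1)$, which proves the bounds on $\hat d_1$.

(iii) Exchange the classes. The ideal observer now has $k=1/\rho<1$, so both inequalities reverse and give the bounds on $\hat d_2$. The last pair of inequalities follows from $\kappa(\rho)/\kappa(1/\rho)=\rho$.

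(iv) For sharpness, take $m_1=m_2=1$ and $\pi_1=\pi_2$, and let $\pi_0\to0$. Then $F_0\to0$, and both rules converge to half-plane rules. In the limit, the value of $z(H_1)-z(F_1)$ is $d_1\rho/\sqrt{1+\rho^2}$ for the ideal observer and $\hat d_1/\sqrt2$ for the fitted rule. Hence $\hat d_1/d_1\to\kappa(\rho)$. In the same way, $\hat d_2/d_2\to\kappa(1/\rho)$. ∎

It follows that in two-class designs the factor $\sqrt2$ in (6) can be replaced by $\kappa(\rho)$. The efficiency is then at least $(1+\rho^{-2})/2$. This bound connects the optimality result of [2], at $\rho=1$, with Theorem 1, at $\rho=\infty$.

## Discussion

These results support the m-ADC rule beyond the case for which it was derived. Its loss of sensitivity does not accumulate across locations. Among models whose decision rule is fixed by the catch-trial rates, it has the best worst-case guarantee.

They also give two cautions. First, a bounded loss of sensitivity is compatible with a large loss of accuracy. Second, a subject who weights the evidence ideally will appear to have a larger difference in sensitivity than is present. In the forced-choice limit with two locations, a true ratio of 1.5 is reported as 2.25. The direction of the effect is preserved, but its size is overstated.

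### Assumptions and extensions

We have kept the independent, equal-variance Gaussian noise of [2]. Theorems 1(a) and 2(a) hold separately at every location and stimulus strength. They therefore also cover unequal rewards for correct responses and arbitrary psychometric functions.

Three questions remain open. For a fixed number of locations we have found the error exponent, but not the whole curve. We have proved the improved factor $\kappa(\rho)$ only for two classes of locations, and its sharpness refers to individual hit rates rather than overall accuracy. Finally, Theorem 4 concerns the fit to hit and false-alarm rates. A maximum-likelihood fit also uses responses to the wrong location, and we have not analyzed its bias.

### Relationship to previous work

Maximum rules have long been compared with ideal observers. Nolte and Jaarsma [8] and Pelli [9] found close agreement for the detection of one of many equally detectable signals. Ma and colleagues [10] compared the two kinds of rule across a range of visual tasks. These studies evaluate particular tasks, whereas (6) and (10) are exact over all tasks in the m-ADC setting. The factor $\sqrt2$ is familiar from the relation between Yes/No and two-alternative forced-choice performance [1]. Theorem 1 shows that no choice of $m$, priors or sensitivities makes the cost of criteria larger than this factor.

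The closest mathematical precedents are prophet inequalities. Samuel-Cahn [11] showed that a single threshold secures half the expected maximum of independent nonnegative variables. The guarantee survives any choice among the variables that pass the threshold, a fact used in the theory of delegated search [12]. Applied to the variables $\pi_iL_i$, that argument already yields the inequality in Corollary (a). Our addition there is its sharpness for Gaussian criterion rules. Reducing an ideal rule's selection probabilities by a common factor is an idea from mechanism design and contention resolution [13, 14]. Describing a whole curve of attainable performance follows the prophet regions of Hill [15].

The factor $\frac12$ permits an error rate near 50% even when the ideal observer is nearly perfect. Theorem 2 replaces it with the exact guarantee at every level of performance. The improvement comes from the fact that a criterion rule ranks candidates by how far they exceed their criteria, and Gaussian isoperimetry [16, 17] limits how far the strongest competitor can do so.

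### Conclusion

Setting criteria recovers at least half of the ideal efficiency in every m-ADC task, and the curve $g$ states exactly what it guarantees in error rate. When fitted sensitivities differ markedly across locations, experimenters should consider whether unequal weighting of the evidence accounts for part of the difference.

## Methods

### Evaluating the worst-case curve

With $\ell=-z(q)$, put
$$J=\int_0^\infty\varphi(x-\delta)\,\varphi(x-\ell)\,dx=\frac1{\sqrt2}\,\varphi\Big(\frac{\delta-\ell}{\sqrt2}\Big)\,\Phi\Big(\frac{\delta+\ell}{\sqrt2}\Big).$$
By Appendix A.4, $\delta(q)$ is the unique solution of
$$1-q-h_q(\delta)=\Big(q+\frac J{\varphi(\delta)}\Big)\Phi(-\delta).$$
At this solution,
$$\lambda=q+\frac J{\varphi(\delta)},\qquad w=\frac{\varphi(\ell)}{\varphi(\ell)+J},\qquad\varepsilon=w\,\Phi(-\delta),\qquad g=q+\lambda\varepsilon .$$
The following rounded values are the ones quoted in the text. No proof depends on them.

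| $q$ | $\delta$ | $\lambda$ | $w$ | $\varepsilon$ | $g(\varepsilon)$ |
|---|---|---|---|---|---|
| 0.159 | 1.92 | 3.7 | 0.52 | 0.014 | 0.21 |
| 0.268 | 0.68 | 1.0 | 0.59 | 0.145 | 0.41 |

## Supporting Information: Appendix

### A.1 Proof of Lemma 1: Matching the catch-trial rates

**Assertion:** *Every probability vector $F$ is produced on catch trials by exactly one criterion rule.*

**Proof:** A response has positive probability exactly when its criterion is finite. We must therefore set $c_i=\infty$ outside $I=\{i:F_i>0\}$. On $\mathbb R^I$ define
$$W(c)=\mathbb E\max_{i\in I}(\Psi_i-c_i)+\sum_{i\in I}F_ic_i .$$
This function is continuous and is unchanged by a common shift of the criteria. When $\min_ic_i=0$, the expectation is nonnegative, so $W(c)\ge\sum_iF_ic_i$. Hence $W$ attains its minimum. Ties have probability zero, so $\partial W/\partial c_i=F_i-P(Y=i)$, and a minimizer produces $F$. If $0\in I$, shift the criteria to make $c_0=0$.

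For uniqueness, suppose that $c'-c$ is not constant on $I$, and let $I_0$ be the set where it is smallest. Every observation with a response in $I_0$ under $c$ has the same response under $c'$. A nonempty open set of other observations also moves into $I_0$. The two response distributions therefore differ. ∎

### A.2 Proof of Lemma 2: Single crossing

**Assertion:** *If $\nu$ changes sign from negative to positive at $y_0$ and $\int\varphi\,d\nu=0$, then $\int\varphi(y-u)\,d\nu(y)\ge0$ for $u>0$, strictly unless $\nu=0$.*

**Proof:** If $y_0$ is infinite, then $\nu$ has one sign and must vanish. Otherwise,
$$e^{u^2/2}\int\varphi(y-u)\,d\nu(y)=\int\big(e^{uy}-e^{uy_0}\big)\,\varphi(y)\,d\nu(y)\ge0 .$$
Equality forces $\nu$ to be concentrated at $y_0$, and then $\int\varphi\,d\nu=0$ gives $\nu=0$. ∎

### A.3 Proof of Lemma 3: Growth of the acceptance function

**Assertion:** *For a criterion rule, $R_i$ is nondecreasing and satisfies (a) and (b).*

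**Proof:** By (3),
$$R_i(y)=\mathbf 1\{y>c_i-c_0\}\,\Pi(y),\qquad\Pi(y)=\prod_{j\ge1,\ j\ne i}\Phi(y-c_i+c_j).$$
Both factors are nondecreasing.

The Gaussian isoperimetric inequality [16, 17] states that if a Borel set has standard Gaussian measure at least $\Phi(b)$, then the set of points within distance $x$ of it has measure at least $\Phi(b+x)$. Now $\Pi(y)$ is the measure of an orthant, and the $x$-neighborhood of that orthant lies in the orthant that defines $\Pi(y+x)$. Thus $\Pi(y)\ge\Phi(b)$ implies $\Pi(y+x)\ge\Phi(b+x)$, which proves (a).

In (b) we have $c_0=0$ and $\Pi(c_i)\ge F_0\ge q$. Apply the same implication at $y=c_i$. ∎

### A.4 Proof of Lemma 4: The saddle point

**Assertion:** *The function $\lambda$ has the stated properties, and (12) holds along a continuous curve on which $\varepsilon$ runs from 0 to 1.*

**Proof:** Differentiating (7) and integrating by parts gives $h_q'(\delta)=\varphi(\delta)S_q(\delta)$, where
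$$S_q(\delta)=q+\int_0^\infty e^{\delta x-x^2/2}\,\varphi(x-\ell)\,dx .$$
This function has positive derivative in $\delta$, and tends to $q$ as $\delta\to-\infty$. The derivative of the quotient in (8) has the sign of
$$Q_q(\delta)=1-q-h_q(\delta)-S_q(\delta)\,\Phi(-\delta).$$
We have $Q_q'=-S_q'\,\Phi(-\delta)<0$ and $Q_q(-\infty)=1-2q$. Also, $Q_q<0$ for large $\delta$, because $h_q\to1$.

For $q=\frac12$, the quotient is therefore decreasing, and $\lambda(\frac12)=\frac12$. For $q<\frac12$, it has a unique maximizer $\delta(q)$, the zero of $Q_q$, and $\lambda(q)=S_q(\delta(q))$. Both are continuous in $q$ by the implicit function theorem. The quotient decreases strictly with $q$ at each $\delta$, and its maximum is attained, so $\lambda$ decreases strictly.

Next, for $0<p<1$,
$$\partial_ph_p(\delta)=\int_0^\infty\varphi(x-\delta)\,e^{-xz(p)-x^2/2}\,dx\tag{16}$$
is positive and decreasing in $p$. Fix $q<\frac12$ and $\delta=\delta(q)$. Let $b$ be the value of (16) at $p=q$, and put $w=1/(1+b)$ and $\varepsilon=w\,\Phi(-\delta)$. The function
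$$\Gamma(p)=(1-w)p+w\,(1-h_p(\delta))$$
is continuous and convex on $[0,1]$, and $\Gamma'(q)=0$. For $0<p\le\frac12$, it follows that
$$\Gamma(q)\le\Gamma(p)=p+w\,\big(1-p-h_p(\delta)\big)\le p+\lambda(p)\,\varepsilon,$$
with equality throughout at $p=q$. This proves (12).

It remains to find the limits. As $q\to0$, we have $h_q(\delta)\to0$ for each fixed $\delta$. Thus $\liminf\lambda(q)\ge1/\Phi(-\delta)$ for every $\delta$, and $\lambda(q)\to\infty$. Since $\lambda(q)\varepsilon(q)\le\Gamma(q)\le1$, we obtain $\varepsilon(q)\to0$.

As $q\to\frac12$, we have $Q_q(\delta)\to Q_{1/2}(\delta)<0$ for each fixed $\delta$, so $\delta(q)\to-\infty$. Dominated convergence gives $\lambda(q)\to\frac12$ and $b\to0$. Hence $\varepsilon(q)\to1$. ∎

### A.5 Proof of Lemma 5: Turning the decision boundary

**Assertion:** *With the catch-trial rates fixed and $u>0$, the quantities $c_1(k)$ and $H(u;k)$ increase strictly with $k$, while $c_2(k)$ and $H(u/\kappa(k);k)$ decrease strictly.*

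**Proof:** Write $r=\varphi/\Phi$. We use the standard facts that $r$ is positive and decreasing, and that $r(y)+y>0$. With $v=c_2+k(y-c_1)$,
$$H(u;k)=\int_{c_1}^\infty R(y)\,\varphi(y-u)\,dy,\qquad R(y)=\Phi(y)^{m_1-1}\,\Phi(v)^{m_2}.$$

*Existence of the criteria.* The constraint $\Phi(c_1)^{m_1}\Phi(c_2)^{m_2}=F_0$ makes $c_2$ a smooth decreasing function of $c_1$. Along this curve, $H(0;k)$ has negative derivative in $c_1$. It runs from $(1-F_0)/m_1$, as $c_2\to\infty$, down to 0, as $c_1\to\infty$. It therefore takes the prescribed class 1 false-alarm rate exactly once. The class 2 rate is then also correct, since the probabilities sum to one. The solution is smooth in $k$ by the implicit function theorem.

*Part (a).* Let a dot denote the derivative in $k$. Differentiating the constraint shows that, for some real $\alpha$,
$$\dot c_1=\alpha\,m_2\,r(c_2),\qquad\dot c_2=-\alpha\,m_1\,r(c_1).$$
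Put
$$M=m_1r(c_1)+k\,m_2r(c_2),\qquad B(y)=m_2\,\varphi(v)\,\Phi(y)^{m_1-1}\,\Phi(v)^{m_2-1},$$
and abbreviate $B_u(y)=B(y)\varphi(y-u)$. Since $\dot v=y-c_1-\alpha M$,
$$\partial_kH(u;k)=-\alpha\,B_u(c_1)+\int_{c_1}^\infty(y-c_1-\alpha M)\,B_u(y)\,dy.\tag{17}$$
This vanishes at $u=0$, because the false-alarm rate is fixed. Hence $\alpha>0$, and $\dot c_1>0>\dot c_2$.

The right side of (17) is the integral of $\varphi(y-u)$ against a nonzero signed measure that changes sign once, from negative to positive, at $c_1+\alpha M$. Lemma 2 gives $\partial_kH>0$ for $u>0$.

*Part (b).* Put $\beta=1/(1+k^2)$, so that $\dot\kappa/\kappa=\beta/k$. By the chain rule, it suffices to prove that
$$\partial_kH-\frac{\beta u}{k}\,\partial_uH<0\qquad\text{for all }u>0 .$$
Integration by parts and $R'\ge kB$ give $\partial_uH\ge k\int_{c_1}^\infty B_u\,dy$. The left side is therefore at most
$$D(u)=\partial_kH(u;k)-\beta u\int_{c_1}^\infty B_u(y)\,dy,$$
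and $D(0)=0$.

Now $B_u'=(u-y-kv+A)\,B_u$, where
$$A(y)=(m_1-1)\,r(y)+k\,(m_2-1)\,r(v)$$
is nonincreasing. Integrating this identity from $c_1$ to $\infty$ gives
$$-u\int_{c_1}^\infty B_u\,dy=B_u(c_1)+\int_{c_1}^\infty(A-y-kv)\,B_u\,dy .$$
Substitute this and (17) into $D$. Because $y+kv=(1+k^2)(y-c_1)+c_1+kc_2$, the terms linear in $y$ cancel, leaving
$$D(u)=(\beta-\alpha)\,B_u(c_1)+\int_{c_1}^\infty T(y)\,B_u(y)\,dy,\qquad T(y)=\beta\,[A(y)-c_1-kc_2]-\alpha M.\tag{18}$$
The function $T$ is nonincreasing, and
$$T(c_1)=(\beta-\alpha)M-\beta\,\big[r(c_1)+c_1+k\,(r(c_2)+c_2)\big]<(\beta-\alpha)M .$$

If $\beta\le\alpha$, then $T<0$ everywhere and (18) gives $D(0)<0$, a contradiction. Hence $\beta>\alpha$. The signed measure in (18) thus has a positive atom at $c_1$, followed by a density with the sign of the nonincreasing function $T$. It changes sign once, from positive to negative. Lemma 2, applied to its negative, gives $D(u)<0$ for $u>0$. ∎
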